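# Divergence of Norms in Deep Matrix Factorization Can Be Proved Without Singular Value Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether gradient-based training implicitly minimizes a norm is a basic question about generalization in deep learning. For matrix factorization, Razin and Cohen gave a negative answer: on a 2-by-2 completion problem, fitting the observations can send every norm and quasi-norm to infinity while the rank essentially drops to one. Their proof rests on the equation of motion of the product matrix, an analytic singular value decomposition, and differential equations for the singular values. We give a short, self-contained proof that needs none of these. A scalar differential inequality shows that balanced layers keep their kernels. The intermediate value theorem and a single inequality among the four matrix entries then yield all the bounds. The proof covers every depth, width and quasi-norm allowed by the original theorem, and improves its constants.

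## 1 Introduction

An overparameterized neural network can fit its training data in many ways, and gradient descent tends to select one that generalizes. In linear regression the selection rule is known: gradient descent started at zero finds the solution of least Euclidean norm. It is natural to ask if some norm plays the same role for deeper models.

The question has been studied most closely for *matrix factorization*, in which a partially observed matrix is completed by training a linear neural network. Gunasekar et al. [7] conjectured that the nuclear norm is minimized, whereas Arora et al. [2] conjectured that no norm or quasi-norm describes the outcome. Razin and Cohen [9] confirmed the second conjecture. Their main theorem exhibits a problem on which, if the initial determinant is positive, loss $\ell$ forces all norms and quasi-norms to be $\Omega(1/\sqrt{\ell})$, and two measures of rank to be within $O(\sqrt{\ell})$ of their infima.

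This paper reproves that theorem in full, by way of three observations:

*(i)* The weights entering and leaving a fixed direction in a hidden layer have a common length, and this length changes at a rate bounded by a multiple of itself. It therefore vanishes always or never, which keeps the determinant of the product positive.

*(ii)* Every exact solution has negative determinant, so a singular matrix lies between the product and the nearest solution. This alone bounds the distance from rank one.

*(iii)* Expanding the determinant gives one lower bound on the unobserved entry, and it controls both the norms and the effective rank.

The complete proof is in Subappendices A.1 and A.2. It uses only calculus, basic linear algebra and the inequality of arithmetic and geometric means (AM–GM). In particular, it never differentiates the product matrix, its determinant or its singular values.

Section 2 compares the argument with earlier ones, and Section 3 sets up the model. Section 4 states the main theorem and two companion results from [9], for which we also give short proofs. Section 5 concludes.

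## 2 Related work

The theorem and its example are due to Razin and Cohen [9]. So is the overall plan, which we retain: show that the determinant stays positive, deduce that the unobserved entry is large, and pass to quasi-norms by the weakened triangle inequality. They too compare the product with a nearby solution and bound entropy by a square root.

The difference lies in how the plan is carried out. Positivity of the determinant is obtained in [9] from a chain of four results:

1. the equation of motion for the product matrix, which involves fractional matrix powers [1];
2. the existence of an analytic singular value decomposition along the trajectory [2];
3. the differential equations for the resulting singular values [2];
4. the integration of these equations.

The rank bounds then require estimates of the individual singular values. The thesis [8] takes the same route, and the lecture notes [5] also build on the equation of motion from [1]. Our Lemma 1 replaces the whole chain, and observations *(ii)* and *(iii)* replace the estimates.

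Conservation of rank is itself not new, and the closest alternative treatment we know is that of Bah et al. [3, Proposition 12]. It is stated for regression with full-rank data covariance, which excludes the loss considered here. Its proof forms a closed Lipschitz system for the product and two Gram matrices, constructs a narrower balanced network with matching initial data, and applies uniqueness of solutions separately in each direction of time. Lemma 1 requires no auxiliary system, second network or uniqueness theorem. For two layers and square loss, Varre et al. [12] study preservation of rank through the evolution of a determinant.

The ingredients of Lemma 1 have precedents. Du et al. [6, Theorem 2.1] showed that gradient flow conserves the difference between the squared lengths of a neuron's incoming and outgoing weights (see also [1]). The principle that a balanced unit cannot vanish in finite time appears in work on tensor factorization [10] and on shallow ReLU networks [4]. We apply that principle to every direction of a hidden layer, as the absence of activations permits. The entropy inequality we use is the classical comparison of Shannon entropy with Rényi entropy of order $1/2$. Each of these facts is proved where it is needed.

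## 3 Deep matrix factorization

We adopt the model of [9]. Observed entries $\{b_{i,j}\}_{(i,j)\in\Omega}$ define the loss
$$
\ell(W)=\tfrac12\sum\nolimits_{(i,j)\in\Omega}(W_{i,j}-b_{i,j})^2 .
$$
A factorization of depth $L\ge2$ consists of matrices $W_l\in\mathbb R^{d_l\times d_{l-1}}$, $l=1,\dots,L$. Write $W_{k:j}:=W_kW_{k-1}\cdots W_j$, with an empty product equal to the identity, and call $W_{L:1}$ the *product matrix*. The factors follow gradient flow on $\phi(W_1,\dots,W_L):=\ell(W_{L:1})$, which by the chain rule reads
$$
\dot W_l=-W_{L:l+1}^\top\,\nabla\ell(W_{L:1})\,W_{l-1:1}^\top ,\qquad l=1,\dots,L. \tag{1}
$$
The initialization is *balanced*:
$$
W_{l+1}(0)^\top W_{l+1}(0)=W_l(0)W_l(0)^\top,\qquad l=1,\dots,L-1. \tag{2}
$$

We abbreviate $\ell(t):=\ell(W_{L:1}(t))$, and use $|\cdot|$ for Euclidean length and $\|\cdot\|_F$ for Frobenius norm. If $\theta$ collects all the weights, then $\dot\ell=-|\dot\theta|^2$. Hence the loss is non-increasing and
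$$
\int_0^t|\dot\theta(s)|^2\,ds\le\ell(0). \tag{3}
$$
By Cauchy–Schwarz, $|\theta(t)-\theta(0)|\le\sqrt{t\,\ell(0)}$, so the flow exists for all $t\ge0$.

## 4 Divergence of norms follows from conservation of kernels

Subsection 4.1 recalls the example, and Subsection 4.2 presents the main theorem. Subsections 4.3 and 4.4 treat convergence of the loss and perturbed observations. The main theorem does not depend on either.

### 4.1 The matrix completion problem

Let $d_0=d_L=2$, with arbitrary hidden dimensions $d_1,\dots,d_{L-1}\ge2$. The entry $(1,1)$ is unobserved, and
$$
b_{1,2}=b_{2,1}=1,\qquad b_{2,2}=0. \tag{4}
$$
The matrices of zero loss form the set
$$
\mathcal S=\left\{\begin{pmatrix}w&1\\1&0\end{pmatrix}:w\in\mathbb R\right\}.
$$

A *quasi-norm* obeys the axioms of a norm, with the triangle inequality relaxed to $\|A+B\|\le c(\|A\|+\|B\|)$ for some $c\ge1$. Norms are the case $c=1$. For a quasi-norm on $\mathbb R^{2\times2}$ with constant $c$, set
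$$
E_{i,j}:=\mathbf e_i\mathbf e_j^\top,\qquad m:=\max_{i,j}\|E_{i,j}\|,
$$
where $\mathbf e_1,\mathbf e_2$ is the standard basis. Rank is measured in two ways.

**Definition 1** (from [11]). Let $W\in\mathbb R^{2\times2}$ be non-zero, with singular values $\sigma_1\ge\sigma_2$, and let $\rho_i:=\sigma_i/(\sigma_1+\sigma_2)$. Its *effective rank* is
$$
\operatorname{erank}(W):=\exp(-\rho_1\ln\rho_1-\rho_2\ln\rho_2)\in[1,2],
$$
where $0\ln0:=0$.

**Definition 2** (from [9]). Let $\mathcal M_k$ be the set of matrices of rank at most $k$, and let $D$ denote Frobenius distance. The *infimal rank* $\operatorname{irank}(\mathcal S)$ is the least $k$ for which $\inf_{W\in\mathcal S}D(W,\mathcal M_k)=0$.

### 4.2 Small loss forces large norms and low rank

**Theorem 1.** *Let a factorization of depth $L\ge2$ follow Equations (1) and (2) with the observations in Equation (4), and let $\det W_{L:1}(0)>0$. Then for all $t\ge0$ we have $\ell(t)>0$, and for every norm or quasi-norm $\|\cdot\|$:*
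$$
\|W_{L:1}(t)\|\ \ge\ \frac{\|E_{1,1}\|}{c\sqrt{2\ell(t)}}-6c^2m. \tag{5}
$$
*Moreover:*
$$
\operatorname{erank}(W_{L:1}(t))\ \le\ 1+2\sqrt{2\ell(t)}, \tag{6}
$$
$$
D(W_{L:1}(t),\mathcal M_1)\ \le\ \sqrt{2\ell(t)}. \tag{7}
$$

*Proof sketch (complete proof in Subappendices A.1 and A.2).* Balanced layers keep their kernels, so the product $W$ stays invertible and its determinant stays positive. Let $\delta=\sqrt{2\ell(t)}$. The segment from $W$ to the nearest solution has length $\delta$ and ends at determinant $-1$, which gives Equation (7). The other two bounds are trivial unless $\delta<1/2$. In that case the unobserved entry $w$ satisfies $|w|\delta\ge\det W+(1-\delta)^2$. Dropping the determinant leads to Equation (5), and applying AM–GM leads to Equation (6). ∎

Under the same hypotheses, Theorem 1 of [9] asserts, with $a:=\|E_{1,1}\|/(\sqrt2\,c)$, that
$$
\begin{aligned}
\|W_{L:1}(t)\|&\ge a/\sqrt{\ell(t)}-\max\{\sqrt2\,a,\ 8c^2m\},\\
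\operatorname{erank}(W_{L:1}(t))&\le\inf\nolimits_{W'\in\mathcal S}\operatorname{erank}(W')+\tfrac{2\sqrt{12}}{\ln2}\sqrt{\ell(t)},\\
D(W_{L:1}(t),\mathcal M_{\operatorname{irank}(\mathcal S)})&\le3\sqrt2\,\sqrt{\ell(t)}.
\end{aligned}
$$
All three follow from Equations (5)–(7). The first has the same leading term as Equation (5) and subtracts a larger constant. For the second, effective rank is never below $1$, and $2\sqrt2<2\sqrt{12}/\ln2\approx10$. For the third, $\mathcal S$ is bounded away from the zero matrix, so $\operatorname{irank}(\mathcal S)\ge1$ and $\mathcal M_1\subseteq\mathcal M_{\operatorname{irank}(\mathcal S)}$.

### 4.3 The loss can tend to zero

Theorem 1 sends all norms to infinity whenever $\ell(t)\to0$. In [9] this convergence is proved for depth two and initial product $\alpha I$ with $0<\alpha\le1$. A short argument covers every $\alpha>0$.

**Proposition 1.** *In the setting of Theorem 1, if $L=2$ and $W_{2:1}(0)=\alpha I$ with $\alpha>0$, then $\ell(t)\to0$ as $t\to\infty$.*

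*Proof sketch (complete proof in Subappendix A.3).* By symmetry $W_2=W_1^\top$ at all times. Two identities express the residuals through the velocities of the columns of $W_1$, and these velocities tend to zero along a sequence of times. ∎

Thus there are arbitrarily small initializations from which every norm and quasi-norm diverges, while the effective rank tends to $1$ and the distance from rank one tends to $0$.

### 4.4 Perturbed observations

The robustness to perturbations established in [9] follows by the same method.

**Theorem 2.** *Replace Equation (4) by $b_{1,2}=z$, $b_{2,1}=z'$, $b_{2,2}=\epsilon$, where $zz'\ne0$, and assume that $\det W_{L:1}(0)$ has the sign of $zz'$. Set*
$$
\mu:=\min\{|z|,|z'|\},\qquad\nu:=\max\{|z|,|z'|\},\qquad\eta(t):=|\epsilon|+\sqrt{2\ell(t)}.
$$
*Then for all $t\ge0$ we have $\eta(t)>0$, and for every norm or quasi-norm $\|\cdot\|$:*
$$
\|W_{L:1}(t)\|\ge\frac{\|E_{1,1}\|}{c}\cdot\frac{|zz'|}{\eta(t)}-6c^2m\nu .
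$$
*Moreover:*
$$
\operatorname{erank}(W_{L:1}(t))\le1+\frac{2\eta(t)}{\mu},\qquad D(W_{L:1}(t),\mathcal M_1)\le\eta(t).
$$

*Proof sketch (complete proof in Subappendix A.4).* Follow the proof of Theorem 1, with $\eta(t)$ in place of $\delta$. ∎

## 5 Summary

The divergence of norms found by Razin and Cohen needs just one fact about training: a balanced network neither gains nor loses an active hidden direction in finite time. The remaining estimates hold for every 2-by-2 matrix of positive determinant. Separating the two gives an elementary proof of the full theorem with better constants. We have not revisited the extensions to unbalanced initialization and to larger matrices in the appendices of [9], although Lemma 1 holds in all dimensions.

## Appendix A: Deferred proofs

### A.1 Balanced layers keep their kernels

**Lemma 1.** *Under Equations (1) and (2) with $L\ge2$, for each $l=1,\dots,L-1$ the subspaces $\ker W_l(t)^\top$ and $\ker W_{l+1}(t)$ coincide and do not depend on $t$. Consequently, $\operatorname{rank}W_{L:1}(t)$ is constant.*

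*Proof.* Fix $l$ and $v\in\mathbb R^{d_l}$. Let $x(t):=W_l(t)^\top v$ and $y(t):=W_{l+1}(t)v$ be the weights entering and leaving the direction $v$. With $M:=-W_{L:l+2}^\top\nabla\ell(W_{L:1})W_{l-1:1}^\top$, Equation (1) says $\dot W_l=W_{l+1}^\top M$ and $\dot W_{l+1}=MW_l^\top$. Hence $\dot x=M^\top y$ and $\dot y=Mx$, so
$$
\tfrac{d}{dt}|x|^2=2y^\top Mx=\tfrac{d}{dt}|y|^2 .
$$
By Equation (2), $|x(0)|^2=|y(0)|^2$. Thus $|x|^2$ and $|y|^2$ are the same function $f$, and $|\dot f|\le2\|M\|_F\,f$.

On any interval $[0,T]$, the continuous function $2\|M\|_F$ is bounded by some $C$. There $e^{Ct}f$ is non-decreasing and $e^{-Ct}f$ is non-increasing, so $f(T)=0$ if and only if $f(0)=0$. As $v$ was arbitrary, this proves the claim about kernels.

Since $\ker W_{l+1}=\ker W_l^\top$ is the orthogonal complement of the range of $W_l$, each $W_{l+1}$ is injective on that range. Therefore
$$
\operatorname{rank}W_{L:1}=\operatorname{rank}W_1=d_1-\dim\ker W_1^\top,
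$$
which is constant. ∎

### A.2 Proof of Theorem 1

By Lemma 1 the product matrix is always invertible, so by continuity its determinant is always positive. Fix $t$ and write
$$
W:=W_{L:1}(t)=\begin{pmatrix}w&p\\q&r\end{pmatrix},\qquad
\delta:=\sqrt{2\ell(t)}=\sqrt{(p-1)^2+(q-1)^2+r^2}.
$$

**Distance from rank one.** The matrix $S=\begin{pmatrix}w&1\\1&0\end{pmatrix}$ satisfies $\|W-S\|_F=\delta$ and $\det S=-1<0<\det W$. Hence $\delta>0$, and by the intermediate value theorem the segment from $W$ to $S$ contains a singular matrix. This proves Equation (7).

If $\delta\ge1/2$, the right-hand side of Equation (5) is at most $2m-6m<0$, and that of Equation (6) is at least $2$, so both hold. Assume from now on that $\delta<1/2$. Since $|r|\le\delta$ and $p,q\ge1-\delta>0$,
$$
|w|\,\delta\ \ge\ wr\ =\ \det W+pq\ \ge\ \det W+(1-\delta)^2. \tag{8}
$$

**Norms.** Equation (8) gives $|w|\ge1/\delta-2$. The matrix $R:=W-wE_{1,1}=pE_{1,2}+qE_{2,1}+rE_{2,2}$ satisfies
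$$
\|R\|\le c^2m(|p|+|q|+|r|)\le c^2m(2+3\delta)\le4c^2m.
$$
From $|w|\,\|E_{1,1}\|=\|W-R\|\le c(\|W\|+\|R\|)$ we obtain Equation (5):
$$
\|W\|\ \ge\ \frac{|w|\,\|E_{1,1}\|}{c}-\|R\|\ \ge\ \frac{\|E_{1,1}\|}{c\,\delta}-6c^2m. \tag{9}
$$

**Effective rank.** As $W$ is invertible, $\rho_1,\rho_2>0$. AM–GM with these weights gives
$$
\sqrt{\operatorname{erank}(W)}=\big(\rho_1^{-1/2}\big)^{\rho_1}\big(\rho_2^{-1/2}\big)^{\rho_2}\le\sqrt{\rho_1}+\sqrt{\rho_2}.
$$
Squaring, and using $\sigma_1\sigma_2=|\det W|$ and $\sigma_1\ge|w|>0$, we get
$$
\operatorname{erank}(W)\ \le\ 1+\frac{2\sqrt{\sigma_1\sigma_2}}{\sigma_1+\sigma_2}\ \le\ 1+\frac{2\sqrt{|\det W|}}{|w|}. \tag{10}
$$
By Equation (8), $|w|\delta\ge\det W+\frac14\ge\sqrt{\det W}$. Hence $\operatorname{erank}(W)\le1+2\delta$, which is Equation (6). ∎

### A.3 Proof of Proposition 1

At time zero, let $A:=W_1^\top W_1$. Equation (2) gives $\alpha W_2^\top=W_2^\top W_2W_1=W_1A$, and multiplying by $W_1^\top$ on the left gives $\alpha^2I=A^2$. Since $A$ is positive semidefinite, $A=\alpha I$, and so $W_2(0)=W_1(0)^\top$.

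The linear isometry $(W_1,W_2)\mapsto(W_2^\top,W_1^\top)$ preserves $\phi$, because $\ell(W^\top)=\ell(W)$. It therefore maps solutions of Equation (1) to solutions, and it fixes the initial point. Solutions of this polynomial equation are unique, so $W_2(t)=W_1(t)^\top$ for all $t$.

Let $u,v$ be the columns of $W_1$. The entries of the product are $w=|u|^2$, $p=q=\langle u,v\rangle$ and $r=|v|^2$, and Equation (1) becomes
$$
\dot u=(1-p)v,\qquad\dot v=(1-p)u-rv.
$$
Direct substitution gives
$$
(1-p)^2u=(1-p)\dot v+r\dot u,\qquad r^2=p(1-p)-\langle v,\dot v\rangle,\qquad\tfrac{d}{dt}(w-r)=2r^2. \tag{11}
$$
Since $w(0)=r(0)=\alpha>0$, the third identity shows that for $t\ge1$,
$$
|u(t)|^2\ge w(t)-r(t)\ge2\int_0^1r(s)^2\,ds>0.
$$
The loss is non-increasing, so $p$, $r$ and $|v|=\sqrt r$ are bounded. By Equation (3) there are times $t_k\to\infty$ along which $\dot u,\dot v\to0$. Along these times the first identity in Equation (11) forces $p\to1$, and the second then forces $r\to0$. Thus $\ell(t_k)\to0$, and by monotonicity $\ell(t)\to0$. ∎

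### A.4 Proof of Theorem 2

Fix $t$, keep the notation $W,w,p,q,r,R$ of Subappendix A.2, and let $\eta:=\eta(t)$. By Lemma 1 and continuity, $\det W$ has the sign of $zz'$. The matrix $S=\begin{pmatrix}w&z\\z'&0\end{pmatrix}$ has determinant of the opposite sign, and $\|W-S\|_F\le\eta$ by the triangle inequality. Hence $\eta>0$, and the segment from $W$ to $S$ contains a singular matrix. This proves the distance bound.

If $\eta\ge\mu/2$, then $|zz'|/\eta\le2\nu$ and $1+2\eta/\mu\ge2$, so the other two bounds are trivial. Assume $\eta<\mu/2$. Since $|p-z|,|q-z'|,|r|\le\eta$, the product $pq$ has the sign of $zz'$, which is that of $\det W$. Therefore
$$
|w|\,\eta\ \ge\ |wr|\ =\ |\det W|+|pq|\ \ge\ |\det W|+(|z|-\eta)(|z'|-\eta).
$$

The last product is at least $|zz'|-2\nu\eta$, so $|w|\ge|zz'|/\eta-2\nu$. Also $\|R\|\le c^2m(2\nu+3\eta)\le4c^2m\nu$. The first inequality in Equation (9) now gives the norm bound.

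The same product is also at least $\mu^2/4$, so $|w|\eta\ge|\det W|+\mu^2/4\ge\mu\sqrt{|\det W|}$. Equation (10) holds for any invertible $W$ with $w\ne0$, and gives $\operatorname{erank}(W)\le1+2\eta/\mu$. ∎
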